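# The Expressive Power of the Minibatch Proximal Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which learning rules can be written as a minibatch proximal update, that is, as empirical risk minimization regularized by the squared distance to a prior. This update replaces the gradient step of MAML in Meta-MinibatchProx. The gradient step is known to be universal, but an exact minimizer may use any weights that fit the data, so that argument does not carry over. For fully connected ReLU networks with all weights adapted and inputs that do not repeat, we find a sharp threshold. With two or more scalar labels, the update emulates every symmetric learning rule, using a network of polynomial size. In classification, warm-started gradient descent on the proximal objective reaches the same predictor. With a single real label, universality fails for every continuous model. We give an exact formula for the approximation error in this case, and show that the update can always secure one half of the Bayes-optimal gain from adaptation, and in general no more. When inputs repeat and the noise is Gaussian, the worst-case price of penalized least squares with a freely chosen penalty is exactly a factor of two in excess risk.

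## 1 Introduction

Optimization-based meta-learning stores what it has learned about a family of tasks in a parameter vector $w$. MAML [2] adapts $w$ to a dataset $D=\{(x_i,y_i)\}_{i=1}^K$ by a gradient step on the empirical risk $\mathcal L_D$. Meta-MinibatchProx, proposed by Zhou et al. [1], instead computes

$$
w_D\in\operatorname*{argmin}_u\Big\{\mathcal L_D(u)+\frac\lambda2\|u-w\|^2\Big\},\qquad \mathcal L_D(u)=\frac1K\sum_{i=1}^K\ell(f(u,x_i),y_i).\tag{1}
$$

It trains the prior $w$ by minimizing the average of the optimal value $\phi_D(w)$ of (1). Zhou et al. note that MAML solves a linearization of (1), and they argue that solving (1) itself gives better task-specific hypotheses.

This raises a question. *Which learning rules can the update (1) express, as the network and the prior vary?* For MAML the answer is all of them [3]: the gradient writes the dataset into the weights, and the rest of the network decodes it. A minimizer need not write the true dataset. It may write a false one whose decoded predictor fits the labels at a smaller cost. The question is whether all such shortcuts can be closed.

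**Our contributions.** The answer depends on the number of scalar labels in $D$.

First, two scalar labels suffice. For every $\lambda>0$, any rule computed by a circuit is emulated by (1) on a ReLU network of polynomial size (Theorem 1). The update therefore approaches the Bayes risk on every task distribution with bounded labels and non-repeating inputs. For the cross-entropy loss and large $\lambda$, one network works both for exact minimizers and for warm-started gradient descent (Theorem 2).

Second, one real label does not suffice. We determine the exact distance from any one-shot rule to the class of proximal learners (Theorem 3). In the worst case precisely half of the benefit of adaptation is lost (Theorem 4). Here exact minimization is strictly weaker than a gradient step, whatever the architecture.

Third, the assumption on the inputs cannot be dropped. When they repeat, every penalized learner can be forced to have nearly twice the Bayes excess risk, and with Gaussian noise and a free choice of penalty this constant is sharp (Theorem 5).

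## 2 Related Work

**Expressive power of adaptation.** Finn and Levine [3] showed that a gradient step on a deep network can approximate any symmetric learning rule, including one-shot rules. Their construction tabulates a discretization of the inputs. Polynomial-size emulation of learning algorithms by stochastic gradient descent was obtained in [6, 7]. These arguments follow the trajectory of an algorithm and do not describe minimizers. Guarantees for proximal base learners [1, 4, 5] rely on a strongly convex inner problem. Saunshi et al. separate convex from non-convex meta-learning on a subspace model [8], and show that training without a validation split admits poor near-optimal representations [9]. To our knowledge, neither universality nor an obstruction valid for all continuous models was known for (1).

**Penalized estimators and Bayes rules.** With Gaussian noise and a fixed design, the posterior mean is a penalized least squares estimator [10, 11], for a penalty that depends on the design. Liu [12] studies one penalty shared by two noise levels and proves a positive lower bound on the resulting excess risk. Celentano and Montanari [13] prove a gap for convex penalties. Theorem 5 gives the exact worst-case gap for arbitrary penalties under random design.

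**Borrowed tools.** Adapting a small set of context parameters appears in [3, 14]. We single out such parameters through the rescaling symmetry of ReLU networks, as used in [15]. Interpolation by narrow spikes on an arbitrary predictor is familiar from benign overfitting, see [16]. We also use bit extraction [17] and the Gumbel-max identity behind perturb-and-MAP [18].

## 3 Learning Rules Expressed by the Proximal Update

### 3.1 Problem Formulation

Inputs lie in $[0,1)^d$. A *model* is a map $f(u,x)\in\mathbb R^m$ that is continuous in the finite-dimensional parameter $u$ and measurable in $x$. A *network* is a fully connected feed-forward ReLU network with an affine output layer, where $u$ lists all weights and biases. In regression, $\ell(f,y)=\frac12\|f-y\|^2$, and $y\in[-1,1]^m$ until Sec. 3.4. In classification, $\ell$ is the softmax cross-entropy with $m\ge2$ classes. Our upper and lower bounds hold for every measurable choice of the minimizer $w_D$.

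A *learning rule* is a measurable map $A(D,x')$, invariant under reordering $D$, that gives a prediction at a test input $x'$. A hat denotes rounding down to a multiple of $\eta=2^{-b}$ in each coordinate. Inputs with the same rounding form a *cell*.

**Definition 1.** A *$b$-bit rule of size $S$* is a rule with values in $(\eta\mathbb Z\cap[-B,B])^m$, for an integer $B\ge1$, that is computed from $(\hat D,\hat x')$ by a Boolean circuit with $S$ gates. A pair $(D,x')$ is *separated* if $x_1,\dots,x_K,x'$ lie in different cells.

For statements about risk we take $m=1$. A task is drawn from a distribution $\mathcal T$, and then $D$ and $(x',y')$ are drawn i.i.d. from the task. We call $\mathcal T$ *diffuse* if the $K+1$ inputs are almost surely distinct. The risk of a rule is $\mathbb E(A(D,x')-y')^2$. We compare three quantities:

- $\mathcal R_0$, the least risk of a predictor that ignores $D$;
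- $\mathcal R_{\rm Bayes}$, the risk of the Bayes rule $A^*(D,x')=\mathbb E[y'\mid D,x']$;
- $\mathcal R_{\rm prox}$, the infimum of the risk of $f(w_D,x')$ over networks and priors.

The risk of any rule $A$ equals $\mathcal R_{\rm Bayes}+\mathbb E(A-A^*)^2$.

### 3.2 Universality with Two Scalar Labels

**Theorem 1.** *Consider regression with $Km\ge2$ and any $\lambda>0$. For every $b$-bit rule $A$ of size $S$ there is a network with $\mathrm{poly}(S,K,d,m,b)$ weights with the following property. For every law of $(D,x')$ and every $\epsilon>0$, some prior $w$ satisfies*

$$
\|f(w_D,x')-A(D,x')\|\le\epsilon\qquad\text{and}\qquad\phi_D(w)\le\epsilon
$$

*for all separated $(D,x')$ outside an event of probability at most $\epsilon$.*

The proof is in Appendix A.2. The network reads a dataset from some of its biases, places spikes at the stored inputs, and follows $A$ elsewhere. Continuity forces it to pass through other predictors between two stored datasets. We arrange these predictors into curves, and curves generically miss a point of $\mathbb R^{Km}$ when $Km\ge2$. For data of fixed finite precision, the uniform law and a small $\epsilon$ give the conclusion on every separated pair.

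**Corollary 1.** *Let $K\ge2$, $\lambda>0$, and let $\mathcal T$ be diffuse. For every rule with $|A|\le1$ and every $\epsilon>0$, there are a network and a prior with*

$$
\mathbb E\big(f(w_D,x')-A(D,x')\big)^2\le\epsilon\qquad\text{and}\qquad\mathbb E\,\phi_D(w)\le\epsilon .
$$

*In particular, $\mathcal R_{\rm prox}=\mathcal R_{\rm Bayes}$.*

Since $\phi_D\ge0$, these priors are $\epsilon$-optimal for the population meta-objective of [1]. Across architectures, near-optimal priors therefore realize every bounded rule, from the Bayes rule to the worst one.

In practice (1) is solved by a gradient method started at $w$. The next result covers such a solver, for the loss used in the image experiments of [1]. Gradients are computed by backpropagation, with any value in $[0,1]$ as the derivative of ReLU at zero.

**Theorem 2.** *Consider classification with $K\ge1$. Fix a $b$-bit rule $A$ of size $S$, a law of $(D,x')$, and $\epsilon>0$. There are a network with $\mathrm{poly}(S,K,d,m,b,1/\epsilon)$ weights and an integer $n_0$ such that, for all sufficiently large $\lambda$, some prior $w$ and step size have the following property. For all separated $(D,x')$ outside an event of probability at most $\epsilon$, the bound $\|f(u,x')-A(D,x')\|\le\epsilon$ holds*

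*(1) for every global minimizer $u$ of the proximal objective, and*

*(2) for every iterate $u$, from step $n_0$ on, of gradient descent on that objective started at $w$.*

The proof is in Appendix A.3. The networks in Theorems 1 and 2 lie outside the regime in which $\lambda$ exceeds the smoothness constant of the loss, so they do not conflict with the stability bounds of [1].

### 3.3 The Exact Limit of One-Shot Adaptation

Now let $K=m=1$ and $D=(x,y)$. As the distance from the prior grows, the attainable predictions at each input fill a growing interval. The following notion records this growth.

**Definition 2.** A *schedule* is a pair of measurable functions $h(x)\in\mathbb R$ and $r(x,y)\in[0,\infty)$ such that $r(x,\cdot)$ vanishes at $h(x)$, is non-increasing to its left, and is non-decreasing to its right. Its intervals are

$$
J_t(x)=\{h(x)\}\cup\{y\in\mathbb R: r(x,y)<t\}.
$$

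**Theorem 3.** *Let $K=m=1$, $\lambda>0$, and let $\mathcal T$ be diffuse. For every rule with $|A|\le1$,*

$$
\inf_{f,\,w}\ \mathbb E\big(f(w_D,x')-A(D,x')\big)^2=\inf_{(h,r)}\ \mathbb E\,\operatorname{dist}\big(A(D,x'),\,J_{r(x,y)}(x')\big)^2 .\tag{2}
$$

*The left side has the same value whether $f$ ranges over networks or over all models.*

The proof is in Appendix B.1. In words, a proximal learner ranks all possible examples. After seeing one, it can move its prediction at $x'$ only across labels of strictly lower rank. Up to approximation, this is the only restriction. Of two independent examples, the second has strictly lower rank at most half of the time, which leads to a sharp constant.

**Theorem 4.** *Let $K=m=1$ and $\lambda>0$.*

*(1) Every diffuse task distribution satisfies $\mathcal R_0-\mathcal R_{\rm prox}\ge\frac12(\mathcal R_0-\mathcal R_{\rm Bayes})$.*

*(2) For every $\epsilon>0$ there is a finite family of noiseless tasks, with inputs uniform on $[0,1)$, for which $\mathcal R_{\rm Bayes}=0<\mathcal R_0$ and every model and prior have risk at least $(\frac12-\epsilon)\mathcal R_0$.*

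The proof is in Appendix B.2. The hard tasks are periodic signals with a known waveform and an unknown integer frequency. One example identifies the frequency, yet no proximal learner can fully use it.

A gradient step has no such limit [3]. If $f(u,x)=\langle u,(1,x)\rangle$ near $u=0$, one step leads to a known multiple of $y(1,x)$. For $y\neq0$ this point determines the example, and $f$ can be defined freely away from the origin.

### 3.4 The Price of Repeated Inputs

The constructions above memorize the training examples, which is harmless only if their inputs are not seen again. We now let the inputs be i.i.d. from any distribution that does not depend on the task. The task is a uniformly bounded random function $g$, and labels are $g(x)+\mathcal N(0,\sigma^2)$ with $\sigma>0$. The excess risk of an estimate $g_D$ is $\mathcal E=\mathbb E(g_D(x')-g(x'))^2$.

A *penalized learner* minimizes $\mathcal L_D+\Omega$ over some set of predictors, where neither the set nor $\Omega$ depends on $D$. This includes (1) for every model, as well as the robust penalties suggested in [1].

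**Theorem 5.** *(1) For every such task distribution, the infimum of $\mathcal E$ over penalized learners is at most $2\mathcal E_{\rm Bayes}$.*

*(2) For every $K\ge2$ and $\epsilon>0$ there is such a distribution, with two tasks, two inputs and $\mathcal E_{\rm Bayes}>0$, on which every penalized learner has $\mathcal E\ge(2-\epsilon)\mathcal E_{\rm Bayes}$.*

The proof is in Appendix C. Part (1) needs the freedom in $\Omega$: the remark after the proof shows that no constant factor holds for the Euclidean penalty with continuous models.

## 4 Conclusion

On non-repeating inputs, the minibatch proximal update is universal as soon as it sees two scalar labels. With one real label it obeys a ranking constraint that costs up to half of the gain from adaptation. These results concern what a prior can express. Our priors have very uneven weight scales, and we do not claim that meta-training finds them. Corollary 1 shows that a small meta-objective cannot by itself explain which rule is learned.

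## References

[1] P. Zhou, X.-T. Yuan, H. Xu, S. Yan, and J. Feng. Efficient meta learning via minibatch proximal update. NeurIPS, 2019.

[2] C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[3] C. Finn and S. Levine. Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm. ICLR, 2018.

[4] G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.

[5] A. Rajeswaran, C. Finn, S. Kakade, and S. Levine. Meta-learning with implicit gradients. NeurIPS, 2019.

[6] E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[7] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.

[8] N. Saunshi, Y. Zhang, M. Khodak, and S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

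[9] N. Saunshi, A. Gupta, and W. Hu. A representation learning perspective on the importance of train-validation splitting in meta-learning. ICML, 2021.

[10] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? IEEE Trans. Signal Processing, 2011.

[11] R. Gribonval and P. Machart. Reconciling "priors" and "priors" without prejudice? NeurIPS, 2013.

[12] K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.

[13] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. Annals of Statistics, 2022.

[14] L. Zintgraf, K. Shiarlis, V. Kurin, K. Hofmann, and S. Whiteson. Fast context adaptation via meta-learning. ICML, 2019.

[15] L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.

[16] N. Mücke and I. Steinwart. Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686, 2019.

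[17] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

[18] G. Papandreou and A. Yuille. Perturb-and-MAP random fields. ICCV, 2011.

[19] L. Kuipers and H. Niederreiter. Uniform Distribution of Sequences. Wiley, 1974.

# Supplementary Material

## A Proofs of the Results in Sec. 3.2

### A.1 Auxiliary Lemmas

Write $t_+=\max(t,0)$ and $[t]_a^{a'}=\min(\max(t,a),a')$, both applied coordinatewise. Minima, maxima and absolute values need a constant number of ReLU units. We implement Boolean gates by $\min$, $\max$ and $1-t$, so their values stay in $[0,1]$ on non-Boolean arguments. Any feed-forward arrangement of units embeds in a layered network of polynomial size.

To read the digits of $t_0\in[0,1)$, fix $\kappa>0$ and set

$$
\beta_k=\big[1+(t_{k-1}-2^{-k})/\kappa\big]_0^1,\qquad t_k=t_{k-1}-2^{-k}\beta_k,\qquad k=1,\dots,b.
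$$

These are the first $b$ binary digits unless $t_0\in(j\eta-\kappa,j\eta)$ for an integer $j$. Call an input *readable* if none of its coordinates lies in such an interval. The intervals decrease to the empty set as $\kappa\to0$. Under any law, all $K+1$ inputs are therefore readable with probability tending to one.

**Lemma 1.** *Let a network compute $H(c,x)$ from the input $(c,x)\in\mathbb R^q\times[0,1)^d$, and let $R>0$. There is a network $f$ on the input $x$, with two more layers of widths $d$ and $d+q$, and there are priors $w^\gamma$ for $0<\gamma\le1$, with the following properties. Identify $c\in\mathbb R^q$ with a perturbation of $q$ designated biases, called the context. Then $f(w^1+c,x)=H(c,x)$ for $\|c\|\le R$. Moreover, at $w=w^\gamma$ and $u=w^\gamma+\gamma^2\Delta$, the objective in (1) equals*

$$
\mathcal L_D(w^1+T_\gamma\Delta)+\frac{\lambda\gamma^4}{2}\|\Delta\|^2,\tag{3}
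$$

*where $T_\gamma$ is diagonal, with entries $1$ on the context and entries in $(0,\gamma]$ elsewhere.*

*Proof.* Under $w^1$, the first two layers copy $x$. The second layer has $q$ more neurons, with zero incoming weights and bias $2R$. Their biases form the context. The remaining layers compute $H$, with their first biases adjusted to remove the offset $2R$.

Give the $q$ context neurons the scale $\gamma^2$, the other neurons of the first two layers the scale $\gamma$, and all remaining units the scale $1$. Let $M_\gamma$ multiply each bias by the scale of its neuron, and each weight by the scale of its target divided by the scale of its source. Positive homogeneity of ReLU gives $f(M_\gamma u,x)=f(u,x)$ for all $u$. The entries of $M_\gamma$ are $\gamma^2$ on the context and at least $\gamma$ elsewhere. Take $w^\gamma=M_\gamma w^1$ and $T_\gamma=\gamma^2M_\gamma^{-1}$. ∎

**Lemma 2.** *In regression, let $C(D)=\{c:H(c,x_i)=y_i\text{ for all }i\}$, and suppose that $C(D)$ contains a point of norm at most $R$. Then $\phi_D(w^\gamma)\le\lambda\gamma^4R^2/2$. As $\gamma\to0$, uniformly over the minimizers, the distance from $f(w_D,x')$ to the set*

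$$
\{H(c,x'): c\text{ has least norm in }C(D)\}
$$

*tends to zero.*

*Proof.* Let $c^*$ have least norm in $C(D)$. At $\Delta=c^*$, the value of (3) is $\lambda\gamma^4\|c^*\|^2/2$. Every minimizer thus has $\|\Delta\|\le\|c^*\|$ and empirical risk $O(\gamma^4)$. Any limit point of $T_\gamma\Delta$ is then supported on the context, belongs to $C(D)$, and has norm at most $\|c^*\|$. Compactness and continuity finish the proof. ∎

**Lemma 3.** *Let $m=1$ and $|y_i|\le1$. The function $[H]_{-2}^2$ has the same sets $C(D)$ as $H$. It can be implemented so that, for all $\gamma,D,x'$, we have $\phi_D(w^\gamma)\le9/2$ and $|f(w_D,x')|\le C_\lambda$, where $C_\lambda$ depends only on $\lambda$.*

*Proof.* Put $\rho=3/\sqrt\lambda$. End the network with two layers of width one, $a_1=(H+2)_+$ and $a_2=(4\rho-\rho a_1)_+$, and output $2-a_2/\rho$. The prior predicts in $[-2,2]$, so $\phi_D(w^\gamma)\le9/2$ and $\|w_D-w^\gamma\|\le\rho$. The adapted weight from $a_1$ to $a_2$ is therefore nonpositive, which gives $0\le a_2\le5\rho$. Hence $|f(w_D,x')|\le2+\rho+5\rho(\rho^{-1}+\rho)$. ∎

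### A.2 Proof of Theorem 1 and Corollary 1

*Step 1: generic labels.* Let $\zeta:\mathbb R^d\to\mathbb R^m$ be affine with independent coefficients uniform on $(0,\delta)$, and put $\tilde y_i=y_i+\zeta(x_i)$. For a fixed $D$ with distinct inputs, almost surely:

> (G) None of the $Km$ coordinates of $\tilde y_1,\dots,\tilde y_K$ lies in $\eta\mathbb Z$, and their absolute values are pairwise different.

Indeed, each coordinate, and each sum or difference of two coordinates, is a non-constant affine function of the coefficients. By Fubini's theorem we can fix $\zeta$ so that (G) holds for almost every separated pair. Choose $\delta$ and $\kappa$ so small that $\|\zeta\|\le\epsilon/2$ and that, with probability at least $1-\epsilon/2$, all inputs are readable and each $\tilde y_i$ rounds down to $\hat y_i$. We work on this event, with a separated pair satisfying (G).

*Step 2: the function $H$.* The context is $c=(z,s_1,\dots,s_K)$. Here $s_j\in\mathbb R^m$, and $z$ has one coordinate for each bit of a rounded dataset. Define

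$$
\nu=\sum_k\min(|z_k|,|z_k-1|),\qquad \omega_1=[2-6\nu]_0^1,\qquad \omega_2=(1-6\nu)_+ .
$$

If $\nu\le1/3$, then $[3z-1]_0^1$ is Boolean. It encodes a rounded dataset $D_z=\{(\xi_j,\upsilon_j)\}_{j=1}^K$, where an out-of-range label is read as zero.

Feed $[3z-1]_0^1$ and the digits of $x$ to a circuit with outputs $E_1,\dots,E_K$ and $G$. The bit $E_j$ indicates that $j$ is the first index with $\xi_j=\hat x$. The vector $G$ equals $\upsilon_j$ if $E_j=1$, and equals $A(D_z,\hat x)$ if no index matches. Set

$$
H(c,x)=[G]_{-B\omega_1}^{B\omega_1}+\sum_{j=1}^K[s_j]_0^{\eta\min(\omega_2,E_j)}-\zeta(x).
$$

This network has polynomial size, and its architecture does not depend on $\kappa$ or $\zeta$.

*Step 3: the interpolating contexts.* The code of $\hat D$, together with $s_i=\tilde y_i-\hat y_i$, belongs to $C(D)$ and has norm at most $R=\sqrt q$. Now take any $c\in C(D)$, so that $H(c,x_i)+\zeta(x_i)=\tilde y_i$ for every $i$.

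If $\nu\ge1/3$, then $H+\zeta=0$, contradicting (G). If $1/6\le\nu<1/3$, then $\omega_2=0$, so every coordinate of every $\tilde y_i$ lies in $\eta\mathbb Z\cup\{\pm B\omega_1\}$. By (G), at most one coordinate can do so. This contradicts $Km\ge2$.

Thus $\nu<1/6$ and $\omega_1=1$. If $\hat x_i$ matched no stored input, $\tilde y_i$ would lie on the grid. So each $i$ has a matching index $j(i)$. The cells are distinct, so $j(\cdot)$ is a permutation. Moreover, $\tilde y_i\in\upsilon_{j(i)}+[0,\eta]^m$, and (G) forces $\upsilon_{j(i)}=\hat y_i$. Hence $D_z$ is a reordering of $\hat D$. The test input matches no stored input, so

$$
H(c,x')=A(D,x')-\zeta(x')\qquad\text{for every }c\in C(D).
$$

By Lemma 2, $f(w_D,x')\to A(D,x')-\zeta(x')$ and $\phi_D(w^\gamma)\to0$ on our event. A sufficiently small $\gamma$ gives the theorem, at the cost of a further probability $\epsilon/2$. ∎

*Proof of Corollary 1.* Replace $A$ by its conditional expectation given $(\hat D,\hat x')$, rounded to the grid and set to zero on null cells. This is a $b$-bit rule, symmetric by exchangeability. As $b\to\infty$, it converges to $A$ in $L^2$ by martingale convergence, and the probability of separation tends to one. Apply the construction above with the output layers of Lemma 3. The bounds of that lemma do not depend on $b$, so the exceptional events contribute arbitrarily little to both expectations. Taking $A=A^*$ gives the last claim. ∎

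### A.3 Proof of Theorem 2

*Step 1: the function $H$.* A random linear map over $\mathbb F_2$ sends two different cells to the same one of $N$ buckets with probability $1/N$. Hence there are a power of two $N=O(K^2/\epsilon)$ and a fixed linear map $j(x)$ of the digits under which the probability of a separated pair with a collision is at most $\epsilon/2$. Take $\kappa$ so that all inputs are readable with probability at least $1-\epsilon/2$. We consider readable pairs without collisions.

Let $n=db$. Let $s(x)\in\{0,1\}^{2n}$ list the digits of $x$ and their complements, so that it has exactly $n$ ones. The context has a block $c_{j,a}\in\mathbb R^{2n}$ for each bucket $j$ and class $a$, and $c_j=(c_{j,a})_a$. Define $e_D$ by

$$
(e_D)_{j(x_i),a}=\big(\mathbf 1[a=y_i]-1/m\big)\,s(x_i),
$$

with zeros in all other buckets. For $t\ge2$, the vector $[te_D]_0^1$ is Boolean and determines $\hat D$ up to order. A circuit of polynomial size applied to $[c]_0^1$ and the digits of $x$ therefore gives a function $G(c,x)\in[0,2B]^m$ with $G_a(te_D,x)=A_a(D,x)+B$ for $t\geq2$. Set

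$$
H_a(c,x)=\langle c_{j(x),a},s(x)\rangle+\Big(\min\{G_a(c,x),\ \|c\|_1/K-1\}-\|c_{j(x)}\|_1\Big)_+-B .\tag{4}
$$

We call the $m$ neurons that compute the positive part the *gates*.

For a radius $R$ fixed below, implement (4) on $\|c\|\le R$ as follows. For the first term, carry each $c_k+2R$ to the last hidden layer. There, form the product of $c_k$ with a Boolean function $\chi$ of $x$ as $(c_k-2R+4R\chi)_+-2R\chi$. All these neurons have pre-activations of absolute value at least $R$. Compute the second term by separate neurons, so that every other path of nonzero weights from the context to the output passes through a gate.

*Step 2: a convex comparison problem.* For $\mu>0$, let $Q(\Delta)$ be $\frac\mu2\|\Delta\|^2$ plus the empirical risk of the first term of (4), where $c$ is the context part of $\Delta$. It is $\mu$-strongly convex and $(n+\mu)$-smooth. Its gradient at $te_D$ is a multiple of $e_D$, and

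$$
Q(te_D)=\log\big(1+(m-1)e^{-nt}\big)+\tfrac\mu2Kn(1-1/m)\,t^2 .
$$

Its minimizer is therefore $t^*e_D$, with $t^*$ independent of $D$. As $\mu\to0$, we have $t^*\to\infty$ and $\min Q\to0$. Fix $\mu$ so that

$$
t^*\ge2B+2,\qquad \min Q<\tfrac1K\log(1+e^{-6B}).
$$

Put $R=1+\sqrt{2\log m/\mu}$ and $\gamma=(\mu/\lambda)^{1/4}$, and use the prior $w^\gamma$. Note that $\gamma\to0$ as $\lambda\to\infty$.

The occupied buckets of $te_D$ have equal norms. At every training input, the gates therefore have pre-activation at most $-1$ along the segment $\Sigma=\{te_D:0\le t\le t^*\}$. The bucket of $x'$ is empty and $\|t^*e_D\|_1/K\ge t^*$, so $H(t^*e_D,x')=A(D,x')$.

*Step 3: global minimizers.* The value of (3) at zero is $\log m$, so all minimizers have $\|\Delta\|\le R$. On this ball, (3) converges uniformly, as $\gamma\to0$, to the empirical risk of $H$ plus $\frac\mu2\|\Delta\|^2$.

Where all gates vanish on the training inputs, this limit equals $Q$. If a gate is positive at $x_i$, then $\|c_{j(x_i)}\|_1<2B$. The logits at $x_i$ then differ by at most $6B$, and the limit exceeds $\min Q$. So the limit has the unique minimizer $t^*e_D$, and the minimizers of (3) converge to it. Only finitely many limit functions occur, so the convergence is uniform in $D$. This proves part (1).

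*Step 4: gradient descent.* Let $\alpha=1/(n+\mu)$. Gradient descent on (1) with step $\alpha\gamma^4$ is gradient descent on (3) with step $\alpha$. On $Q$, this step is a contraction with factor $1-\alpha\mu$. The iterates from zero stay on $\Sigma$, since such a step cannot overshoot the minimizer along a line.

On a fixed neighborhood of $\Sigma$ and for small $\gamma$, the gates are inactive on the training inputs, and the neurons of the first term keep their signs. Expanding backpropagation over paths shows that the context gradient of the empirical risk is within $O(\gamma)$ of that of the linear term. The other coordinates of this gradient carry a factor at most $\gamma$ from $T_\gamma$. Thus the computed gradient of (3) is $\nabla Q+O(\gamma)$ on the neighborhood.

By induction and contraction, the iterates stay within $O(\gamma/\mu)$ of those for $Q$, and in particular stay in the neighborhood. After $k$ steps they are within $(1-\alpha\mu)^kR+O(\gamma/\mu)$ of $t^*e_D$. The map $\Delta\mapsto f(w^1+T_\gamma\Delta,x')$ is Lipschitz on the ball, uniformly in $\gamma$ and $x'$. This proves part (2). ∎

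## B Proofs of the Results in Sec. 3.3

### B.1 Proof of Theorem 3

*Lower bound.* Given a model and a prior, put $h(x)=f(w,x)$ and $r(x,y)=\|w_{(x,y)}-w\|$ for $y\in\mathbb R$. Clearly $r(x,h(x))=0$. For every parameter $u$,

$$
y\text{ strictly between }h(x)\text{ and }f(u,x)\quad\Longrightarrow\quad r(x,y)<\|u-w\|.\tag{5}
$$

Indeed, by the intermediate value theorem an interior point of the segment from $w$ to $u$ has zero loss on $(x,y)$. No minimizer is farther from $w$ than this point.

We check that $(h,r)$ is a schedule. Let $h(x)\le y_1<y_2$, with minimizers $u_1,u_2$, radii $r_1,r_2$ and fitted values $v_1,v_2$. Suppose that $r_2<r_1$. Then $y_1>h(x)$, and (5) gives $v_1,v_2\le y_1$. Optimality of $u_1$ gives

$$
(y_1-v_2)^2-(y_1-v_1)^2\ge\lambda(r_1^2-r_2^2)>0,
$$

so $v_2<v_1$. The left side strictly increases when $y_1$ is replaced by $y_2$. Then $u_1$ is strictly better than $u_2$ on $(x,y_2)$, a contradiction. The other side of $h(x)$ is symmetric.

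Applying (5) at $x'$ with $u=w_D$ shows that $f(w_D,x')$ lies in the closure of $J_{r(x,y)}(x')$. This proves "$\ge$" in (2), for all models.

*Upper bound, step 1: a finite chain.* Fix a schedule. A *chain* is a nested family of intervals $I_0(x)\subset\dots\subset I_N(x)\subset[-2,2]$, where $I_0(x)$ is a point and $I_N(x)\supset[-1,1]$. The *level* of $D=(x,y)$ is $k(D)=\min\{k:y\in I_k(x)\}$. With $I_{-1}=I_0$, the *cost* of the chain is

$$
\mathbb E\operatorname{dist}\big(A(D,x'),I_{k(D)-1}(x')\big)^2 .
$$

We build a chain of closed intervals, constant on cells, whose cost exceeds that of the schedule by arbitrarily little.

Take $I_0=\{h(x)\}$, $I_k=\{y:r(x,y)\le k/n\}$ for $1\le k<n^2$, and $I_{n^2}=\mathbb R$. Then map all intervals by $[\,\cdot\,]_{-2}^2$. This clipping changes no level and increases no distance from $A$. Before clipping, each point of $J_{r(x,y)}(x')$ lies in $I_{k(D)-1}(x')$ for all large $n$. By the reverse Fatou lemma, the upper limit of the cost is at most the cost of the schedule. Fix a large $n$.

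Next replace each interval by its closure contracted toward $I_0(x)$ by a factor $1-\delta$, with $\delta\le1/4$. The new intervals are closed, nested and contained in the old ones. Levels can only rise, which does not increase the cost, and endpoints move by at most $4\delta$.

Finally, average each endpoint over cells, under the common law of $x$ and $x'$. This preserves nesting, and the endpoints converge almost surely as $b\to\infty$. The limiting intervals are closed, so any relation $y\notin I_k(x)$ persists for large $b$. The upper limit of the cost again does not increase. On null cells choose any chain.

For large $b$ we can also approximate $A$ in $L^2$ by a function $A'(j,y,j')$ of the cell $j$ of $x$, the label $y$ and the cell $j'$ of $x'$ that is continuous and piecewise linear in $y$. This follows from the density of continuous functions.

*Upper bound, step 2: a path of predictors.* Regard a predictor that is constant on cells as a vector, and let $h_0$ be the vector of the points $I_0(j)$. For a level $k\ge1$ and a cell $j$, define a vector $v_{k,j}(y)$. Its entry at $j$ is $y$. Its entry at $j'\ne j$ is the projection of $A'(j,y,j')$ onto $I_{k-1}(j')$.

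Let $P(t)$ be a polygonal path with $P(t)=h_0$ for $t\le0$. It runs through rounds $k=1,\dots,N$. In round $k$ it makes the following excursion for each cell $j$ in turn:

1. Move linearly from $h_0$ to $v_{k,j}(h_0(j))$.
2. Follow $v_{k,j}(y)$ while $y$ sweeps all of $I_k(j)$ and returns to $h_0(j)$.
3. Move linearly back to $h_0$.

Suppose that $D$ has level $k\ge1$ and its input lies in cell $j$. Until the sweep of excursion $(k,j)$, entry $j$ stays in $I_{k-1}(j)$, which does not contain $y$. So at the first time that entry $j$ equals $y$, the path is at $v_{k,j}(y)$. If $D$ has level zero, $t=0$ fits it. In both cases the fitting time of least absolute value predicts, at each $j'\ne j$, the projection of $A'(j,y,j')$ onto $I_{k(D)-1}(j')$.

Let $E_j(x)$ be the indicator of cell $j$, computed from the digits, and set

$$
H(t,x)=\sum_j[P_j(t)]_{-2E_j(x)}^{2E_j(x)} .
$$

Apply Lemmas 1–3 with $R$ equal to the duration of the path. When $x$ and $x'$ are readable and lie in different cells, $f(w_D,x')$ converges to the projection above. Its distance from $A$ is at most $|A'-A|+\operatorname{dist}(A,I_{k(D)-1}(x'))$. The remaining event has arbitrarily small probability, and Lemma 3 bounds the prediction on it. Bounded convergence proves "$\le$" in (2), for networks. ∎

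### B.2 Proof of Theorem 4

*Part (1).* Let $h(x')=\mathbb E[y'\mid x']+\delta$, where $\delta$ is small and satisfies $\mathbb P(y=h(x))=0$. This excludes only countably many $\delta$. We have $\mathbb E(A^*-h(x'))^2=\mathcal R_0-\mathcal R_{\rm Bayes}+\delta^2$.

Number the cells $1,2,\dots$ in a uniformly random order. For $y\ne h(x)$, let $r(x,y)$ be the number of the cell of $x$. Almost surely, $J_{r(x,y)}(x')$ is $\mathbb R$ if the cell of $x'$ comes earlier, and is $\{h(x')\}$ otherwise. For two different cells each case has probability $1/2$. As $b\to\infty$ and $\delta\to0$, the average cost of these schedules for $A^*$ tends to $\frac12(\mathcal R_0-\mathcal R_{\rm Bayes})$. Theorem 3 gives $\mathcal R_{\rm prox}-\mathcal R_{\rm Bayes}\le\frac12(\mathcal R_0-\mathcal R_{\rm Bayes})$, as claimed.

*Part (2).* Let $Z$ have the Laplace density $\frac12e^{-|z|}$. Let $\pi$ be its law conditioned on $[-\Lambda,\Lambda]$, and let $\Psi$ be the quantile function of $\pi$. The tasks are

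$$
g_\theta(x)=\Psi(\theta x\bmod1),\qquad\theta\text{ uniform on }\{1,\dots,N\}.
$$

Dividing the labels by $\Lambda$ puts them in $[-1,1]$ and changes no ratio, so we work at the present scale. For irrational $x$, the map $\theta\mapsto g_\theta(x)$ is injective. Thus $\mathcal R_{\rm Bayes}=0$ and $A^*=y'$. Also $\mathcal R_0\le\mathbb EZ^2=2$. By Theorem 3, it suffices to show that every schedule has cost at least $1-2\epsilon$.

Fix a schedule and $M>0$. For given $x,x'$, put

$$
\Phi(y,y')=\min\big\{M,\ \operatorname{dist}(y',J_{r(x,y)}(x'))^2\big\}.
$$

*Independent labels.* First replace the labels by $Y,Y'\sim\pi$, independent of each other and of $x,x'$. The hazard rate of $Z$ is at most one, so $\mathbb P(Z>a+s)\ge e^{-s}\,\mathbb P(Z>a)$ for all $a\in\mathbb R$ and $s\ge0$. The same holds for the left tail. Hence, for every nonempty interval $J$,

$$
\mathbb E\min\{M,\operatorname{dist}(Z,J)^2\}\ge v_M\,\mathbb P(Z\notin J),\qquad v_M=\int_0^\infty\min(M,s^2)e^{-s}\,ds .
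$$

Here $v_M\uparrow2$ as $M\to\infty$. The total variation distance between $\pi$ and the law of $Z$ is $e^{-\Lambda}$. The pairs $(x,Y)$ and $(x',Y')$ are i.i.d., and $Y'\neq h(x')$ almost surely, so

$$
\mathbb P\big(Y'\notin J_{r(x,Y)}(x')\big)=\mathbb P\big(r(x',Y')\ge r(x,Y)\big)\ge\tfrac12 .
$$

Therefore $\mathbb E\,\Phi(Y,Y')\ge v_M/2-(M+2)e^{-\Lambda}$.

*The true labels.* The function $\Phi$ is $2\sqrt M$-Lipschitz in $y'$. It is non-increasing in $r(x,y)$, so its superlevel sets in $y$ are intervals. Split $[-\Lambda,\Lambda]$ into $n$ equal pieces and replace $y'$ by the midpoint of its piece. By the layer-cake formula, the resulting function is a sum of $n$ integrals over $[0,M]$ of indicators of rectangles. Since $\Psi$ is increasing,

$$
\big|\mathbb E\,\Phi(y,y')-\mathbb E\,\Phi(Y,Y')\big|\le\frac{4\sqrt M\Lambda}{n}+nM\,\mathbb E\,\mathrm{Disc}_N(x,x').
$$

Here $\mathrm{Disc}_N$ is the largest difference, over axis-parallel rectangles, between area and the fraction of the points $(\theta x,\theta x')\bmod1$, $\theta\le N$, in the rectangle. Weyl's theorem [19] states that $\mathrm{Disc}_N\to0$ whenever $1,x,x'$ are rationally independent. This holds almost surely, so $\mathbb E\,\mathrm{Disc}_N\to0$.

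None of these bounds depends on the schedule. Choosing $M,\Lambda,n,N$ large, in this order, gives $\mathbb E\,\Phi(y,y')\ge1-2\epsilon$. ∎

## C Proof of the Results in Sec. 3.4

*Proof of Theorem 5 (1).* Draw $g_1,\dots,g_N$ independently from the task distribution. Give $g_j$ the penalty $-\sigma^2\Gamma_j/K$, where the $\Gamma_j$ are independent standard Gumbel variables. Ties have probability zero. By the Gumbel-max identity, given $D$ and the $g_j$, the learner picks $j$ with probability proportional to the likelihood $\exp(-K\mathcal L_D(g_j)/\sigma^2)$.

By the law of large numbers and bounded convergence, its excess risk averaged over the list tends to $\mathbb E(\tilde g(x')-g(x'))^2$, where $\tilde g$ is an independent draw from the posterior. This is twice the expected posterior variance, namely $2\mathcal E_{\rm Bayes}$. For each $N$, some fixed list with fixed penalties does at least as well as the average.

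*Proof of Theorem 5 (2).* Name the two inputs $0$ and $1$. Let $g(0)=0$ and $g(1)=\theta$, with $\theta$ uniform on $\{\pm1\}$. Input $0$ has probability $p=e^{-1/(2\sigma^2)}$. We fix $\delta\in(0,1/8)$ and let $\sigma\to0$.

Given $n\ge1$ examples at input $1$, the sign of their mean label has mean squared error $4\,\mathbb P(\mathcal N(0,1)>\sqrt n/\sigma)\le2\sigma p^n$. Predicting zero when $n=0$ gives

$$
\mathcal E_{\rm Bayes}\le p^K+\sum_{n\ge1}\binom Kn p^{K-n}\,2\sigma p^n\le(1+2^{K+1}\sigma)\,p^K .
$$

It suffices to consider a learner with $\mathcal E\le2p^K$. When all inputs equal $x$, the empirical risk of a predictor $\tilde g$ is $\frac12(\tilde g(x)-\bar y)^2$ plus a constant, where $\bar y$ is the mean label. We identify two predictors that the learner must use.

The event that $\theta=1$, all inputs equal $1$, and $|\bar y-1|\le\delta$ has probability at least $1/4$. On some dataset in it, the output $g_1$ satisfies $p\,g_1(0)^2+(1-p)(g_1(1)-1)^2\le8p^K$. Since $K\ge2$, for small $\sigma$ we get $|g_1(0)|\le\delta$ and $|g_1(1)-1|\le\delta$.

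The event that $\theta=1$, all inputs equal $1$, and $\bar y\in[\delta,2\delta]$ has probability at least $p^{K(1-\delta)^2}$ for small $\sigma$. This is of larger order than $p^K$. So on some dataset in it, with mean label $t\in[\delta,2\delta]$, the output $g_2$ satisfies $|g_2(1)-1|\le\delta$.

Optimality of $g_1$ on its dataset gives $\Omega(g_1)\le\Omega(g_2)+2\delta^2$. Now let $g_3$ be the output on any dataset with all inputs equal to $0$ and $|\bar y|\le\delta$. Comparing $g_3$ with $g_1$ gives

$$
\Omega(g_3)\le\Omega(g_1)+2\delta^2\le\Omega(g_2)+4\delta^2 .
$$

Optimality of $g_2$ against $g_3$ then yields

$$
(g_3(1)-t)^2\ge(1-3\delta)^2-8\delta^2\ge(1-6\delta)^2,
$$

so $|g_3(1)|\ge1-8\delta$. Such datasets have total probability $(1-o(1))p^K$ and are independent of $\theta$. Therefore

$$
\mathcal E\ge(1-o(1))\,p^K\big(1+(1-8\delta)^2\big).
$$

Taking first $\delta$ and then $\sigma$ small proves the claim. ∎

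*Remark.* No constant factor holds for (1) with continuous models. Take a single input and $g=\pm1$, so that (1) is a one-shot problem with label $\bar y$. By symmetry, suppose that the prior predicts a nonpositive value. By (5), the adapted prediction is at most $\bar y$ whenever $\bar y>0$. For small $\sigma$, this costs order $\sigma^2/K$ on the task $g=1$, whereas $\mathcal E_{\rm Bayes}\le2e^{-K/(2\sigma^2)}$.
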